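# Approximate Counting of Falsifying Repairs: Queries on Graphs and Self-Join-Free Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under primary keys, the number of repairs that satisfy a fixed Boolean conjunctive query always has a fully polynomial randomized approximation scheme (FPRAS). Approximating the number of repairs that falsify the query is more demanding, because this number is zero exactly when the query is certain. We classify this problem in two settings. First, for every union of constant-free conjunctive queries over one binary relation with one key, the number of falsifying repairs has an FPRAS, except when the query is equivalent to a path with at least three edges. In that case it has none unless NP = RP. Second, for every self-join-free conjunctive query under arbitrary primary keys, the probability that the query fails on a block-independent probabilistic database either has an FPRAS or is #BIS-hard, according to a decidable syntactic criterion. In both settings, the approximable queries include cyclic queries for which exact counting is #P-hard. The algorithms rest on an FPRAS for the probability of avoiding an explicitly listed family of *sequential* patterns, such as any list of cycles in a weighted directed graph.

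## 1. Introduction

A database that violates its primary keys can be repaired by keeping one fact from each group of facts with the same key. In the framework of Arenas, Bertossi and Chomicki [3], a Boolean query $q$ is *certain* if no repair falsifies it. The complexity of the corresponding decision problem CERTAINTY$(q)$ is known for self-join-free conjunctive queries [21], and for several classes with self-joins, including rooted trees [20] and queries with two atoms [26]. Afrati, Kolaitis and Vasilakopoulos [1] settled it for all conjunctive queries on directed graphs whose first attribute is a key. Every such query reduces to a path or to a collection of cycles, and CERTAINTY$(q)$ is always in PTIME.

When a query is not certain, one would like to know how likely it is to fail, and what a typical counterexample looks like. Exact counting is #P-hard for many queries [8, 23, 24]. The number of *satisfying* repairs always has an FPRAS under primary keys [5, 8]; see [6] for functional dependencies. Subtracting such an estimate from the total gives only an additive approximation of the number of *falsifying* repairs, which says nothing when the query is nearly certain. A multiplicative approximation must in particular decide CERTAINTY$(q)$.

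In this paper, we ask when such an approximation exists. On graphs, we answer the question for all unions of constant-free conjunctive queries. For a single conjunctive query, the answer is the last column of the following table. The other two columns are from [1, 24].

| Minimized query on graphs | CERTAINTY$(q)$ | Exact counting | Approximating the falsifying repairs |
|---|---|---|---|
| Self-loop, or path with at most 2 edges | FO | FP | FPRAS |
| Path with at least 3 edges | FO | #P-complete | no FPRAS unless NP = RP |
| Disjoint cycles of length at least 2 | PTIME, not FO | #P-complete | FPRAS |

Thus, among the queries that are hard to count exactly, the approximable ones are those that are *not* first-order rewritable. For these queries we can also sample a falsifying repair almost uniformly.

We then classify all self-join-free conjunctive queries, with arbitrary arities, keys and constants. Here we work with block-independent-disjoint probabilistic databases, in which the facts carry probabilities. We define a decidable class of *tame* queries, which strictly contains the safe queries of Dalvi, Ré and Suciu [8]. The failure probability of a tame query has an FPRAS. For every other self-join-free query, it is at least as hard to approximate as the number of independent sets in a bipartite graph. The upper bound covers ordinary repair counting, whereas the lower bound uses the freedom to choose probabilities.

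Both classifications depend on one algorithm, given in Theorem 3. On graphs, it solves the following problem. Every node picks a random outgoing edge, and we want the probability that no cycle from a given list appears. Several special cases were known. Forbidding all cycles leads to the matrix-tree theorem. Forbidding the cycles of length at most 2 is a bipartite matching problem, covered by [15]. We know of no matching or matroid encoding for longer cycles that would make the recent schemes for common bases [7, 25] applicable.

Another approach is cycle popping [19, 29], which Guo and Jerrum [12] showed to be efficient for related problems on unweighted undirected graphs. More generally, our instances are *extremal* in the sense of partial rejection sampling [13]. These procedures have the correct output distribution, but a random walk on a directed graph can be trapped for exponential time, even without weights. Algorithms based on the local lemma [14, 22] need a local-lemma condition with slack, and our instances can be exponentially close to Shearer's boundary [28]. Our algorithm needs no such slack. It applies to a subclass of the extremal instances that we call sequential; we do not know whether it extends to all of them.

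## 2. Preliminaries

Every relation has one primary key. A *block* of an instance is a maximal set of facts of one relation that agree on the key. A *repair* consists of one fact from every block.

A *Boolean conjunctive query* is a finite set of atoms, with all variables existentially quantified. It is *self-join-free* if no relation symbol occurs twice. We write $\mathrm{var}(F)$ for the set of variables of an atom $F$, and $\mathrm{key}(F)$ for the set of variables in its key positions. The query is always fixed, and the input is the instance.

A *probabilistic instance* gives each fact a rational probability, written in binary, so that the probabilities in each block sum to at most 1. A random world is obtained by picking, independently in each block, one fact according to these probabilities, or no fact with the remaining probability. We consider two problems.

- $\#\mathrm{false}(q)$: given an instance, find the number of repairs that falsify $q$.
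- $\mathrm{fail}(q)$: given a probabilistic instance, find the probability that the random world falsifies $q$.

The first reduces to the second by taking the uniform distribution on each block and multiplying by the number of repairs.

An *FPRAS* returns the required value up to a factor $e^{\pm\varepsilon}$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Taking medians makes the error probability exponentially small, so we may assume that polynomially many calls all succeed. The probability that a conjunctive query is *true* has an FPRAS by the Karp–Luby method [8, 18].

The problem #BIS asks for the number of independent sets of a bipartite graph, and it is conjectured to have no FPRAS; see [9]. We call a problem *#BIS-hard* if an FPRAS for it would give one for #BIS. If NP = RP, then every function in #P has an FPRAS [9]. Hence a problem that has no FPRAS unless NP = RP is #BIS-hard.

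A *query on graphs* is a nonempty finite union of nonempty constant-free Boolean conjunctive queries over one binary relation $R$ whose first attribute is the key. A repair of a directed graph keeps one outgoing edge at each node that is not a sink. We write $P_k$ for the path query $R(x_0,x_1)\wedge\dots\wedge R(x_{k-1},x_k)$, which has $k$ atoms, and $C_k$ for the cycle query obtained from it by identifying $x_k$ with $x_0$.

## 3. The Structure of Queries under Key Constraints

We first extend the normal form of [1] to unions.

**Proposition 1.** *Let $q$ be a query on graphs. Either $q$ is equivalent under the key constraint to some $P_k$, or there are finite sets $L_1,\dots,L_r$ of positive integers with the following property: a consistent graph falsifies $q$ if and only if, for some $i$, it has no simple cycle with length in $L_i$.*

*Proof.* By [1, Theorem 1], each disjunct of $q$ is equivalent under the key constraint to a path query or to a conjunction of cycle queries with disjoint variables. Every cycle query implies every path query. So if some disjunct is a path, then $q$ is equivalent to the shortest such path.

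Otherwise, $q$ is false exactly when one can select a false cycle query from each disjunct. A consistent graph satisfies $C_k$ if and only if it has a simple cycle whose length divides $k$. For each possible selection, take the set of all divisors of the selected lengths. ∎

For the rest of this section, $q$ is a self-join-free conjunctive query. A set $X$ of variables is *closed* for a set $K$ of atoms if $\mathrm{key}(F)\subseteq X$ implies $\mathrm{var}(F)\subseteq X$ for all $F\in K$. The *closure* of a set is its least closed superset.

A nonempty $K\subseteq q$ is a *cluster* if, for every $F\in K$, the closure of $\mathrm{key}(F)$ for $K$ is $\mathrm{var}(K)$. The cluster is *dominating* if for every $G\in q$ there is an $F\in K$ with $\mathrm{key}(F)\subseteq\mathrm{key}(G)$. We write $q/X$ for the result of replacing the variables of $X$ by constants. The choice of constants does not affect the next definition.

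**Definition 1.** The empty query is *tame*. A nonempty query $q$ is *tame* if one of the following holds.

1. $q$ is the union of two nonempty tame queries with no common atom or variable.
2. Some variable $x$ lies in the key of every atom, and $q/\{x\}$ is tame.
3. $q$ has a dominating cluster $K$ such that $(q\setminus K)/\mathrm{var}(K)$ is tame.

Each rule removes atoms or variables, so tameness is decidable. Rules 1 and 2, together with Rule 3 for a single atom without key variables, are the safe-plan operations of [8]. General clusters give new queries. For example, each of

$$R(\underline{x},y),\,S(\underline{y},z),\,T(\underline{z},x)\qquad\text{and}\qquad R(\underline{x,y},z),\,S(\underline{y,z},x),\,T(\underline{z,x},y)$$

is a cluster, hence tame. No safe-plan operation applies to either, so their exact probabilities are #P-hard to compute [8].

Two variables are *adjacent* if they occur in a common atom. Connected sets and components refer to this graph. An atom *meets* a set of variables if it contains one of them, and otherwise *misses* it. A set is *open* if every atom that meets it has a key variable in it.

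If $X$ is closed for $q$, then every component of its complement is open. Indeed, an atom meeting the component has a key variable outside $X$, and this variable lies in the same component.

**Definition 2.** A *hard pair* is a pair $(U,W)$ of connected sets of variables such that:

- $W$ and $U\cup W$ are open, and some atom meets both $U$ and $W$;
- some atom $F_1$ meets $U$ and misses $W$;
- some atom $F_2$ meets $W$ and has no key variable in $U$.

**Lemma 1.** *Suppose that $q$ is nonempty and cannot be split into two nonempty parts without common variables. Suppose also that no variable lies in every key and that there is no dominating cluster. Then $q$ has a hard pair.*

*Proof.* Assume that there is no hard pair. Every key is nonempty, since an atom without key variables is a dominating cluster. Also, the graph on the variables is connected. We say that a set *contains a key* if it contains $\mathrm{key}(F)$ for some $F\in q$.

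*Claim.* Let $W$ be connected and open, and let $F$ be an atom meeting $W$ such that $\mathrm{key}(F)\setminus W$ contains no key. If $z\notin W$ is adjacent to $W$ and occurs in an atom that misses $W$, then $z\in\mathrm{key}(F)$.

Suppose not, and let $U$ be the component of $z$ in the complement of $W\cup\mathrm{key}(F)$. Consider an atom that meets $U$ and has no key variable in $U\cup W$. Its key lies in $\mathrm{key}(F)\setminus W$, which is impossible. Hence $U\cup W$ is open, and $(U,W)$ is a hard pair with $F_2=F$. This proves the claim.

Let $X$ be inclusion-minimal among the closures for $q$ of the keys, and let $K$ consist of the atoms whose keys lie in $X$. Each of these keys has closure $X$, and only atoms of $K$ are used in computing it. So $K$ is a cluster with $\mathrm{var}(K)=X$.

As $K$ is not dominating, some atom $G$ has a key that contains no key of an atom of $K$. Since $G\notin K$, it meets a unique component $W_1$ of the complement of $X$. Let $Y\subseteq X$ be the nonempty set of variables outside $W_1$ that are adjacent to $W_1$. The set $\mathrm{key}(G)\setminus W_1$ lies in $X$, so it contains no key. Each $z\in Y$ occurs in an atom of $K$, and that atom misses $W_1$. The claim gives $Y\subseteq\mathrm{key}(G)$. Thus $Y$ contains no key, and so it is closed.

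Now let $W$ be any component of the complement of $Y$; note that $W_1$ is one of them. Let $F$ meet $W$, and let $z\in Y$ be adjacent to $W$. Then $\mathrm{key}(F)\setminus W\subseteq Y$. Moreover, $z$ occurs in an atom that misses $W$, namely an atom of $K$ if $W=W_1$, and $G$ otherwise. The claim gives $z\in\mathrm{key}(F)$.

Every atom meets such a component, and every such component has a neighbor in $Y$. It follows that every key meets $Y$, and that $\{z\}$ is open for every $z\in Y$.

Choose $z\in Y$ occurring in as many atoms as possible. Some atom $F_1$ misses $z$, as otherwise $z$ would lie in every key. This atom contains some $z'\in Y$. By the choice of $z$, some atom $F_2$ contains $z$ but not $z'$. Since $G$ contains both, $(\{z'\},\{z\})$ is a hard pair, a contradiction. ∎

## 4. Hardness of Approximation

We begin with graphs, where the lower bound needs no probabilities. We write $\alpha(H)$ for the largest size of an independent set in an undirected graph $H$.

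**Theorem 1.** *For $k\ge3$, the problem $\#\mathrm{false}(P_k)$ has no FPRAS unless NP = RP.*

*Proof.* Let $H$ have $N$ vertices and maximum degree 3. We build an acyclic directed graph as follows.

- Each vertex $u$ of $H$ becomes a node. It has one *short* edge, leading to the start of a private path with $k-3$ edges. It also has $N$ *long* edges, each leading to the start of a private path with $k-2$ edges.
- Each edge $\{u,u'\}$ of $H$ becomes a node with edges to $u$ and $u'$.

A repair falsifies $P_k$ exactly when every node of the second kind points to a node that keeps its short edge. The set $I$ of vertices that keep a long edge must then be independent. So the number of falsifying repairs is

$$\sum_{I\text{ independent}}N^{|I|}\prod_{f\in E(H)}|f\setminus I|.$$

This lies between $N^{\alpha(H)}$ and $2^{5N/2}N^{\alpha(H)}$. An estimate within a factor 2 determines $\alpha(H)$ up to an additive $O(N/\log N)$. As $\alpha(H)\ge N/4$, the relative error tends to zero. But approximating $\alpha(H)$ in graphs of maximum degree 3 is NP-hard for some constant factor greater than 1 [4]. An FPRAS would thus give NP $\subseteq$ BPP, and hence NP = RP. ∎

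**Lemma 2.** *If a self-join-free query $q$ has a hard pair, then $\mathrm{fail}(q)$ is #BIS-hard.*

*Proof.* Let $(U,W)$, $F_1$ and $F_2$ be as in Definition 2. Take a bipartite graph with sides $A$ and $B$ and no isolated vertices. For each edge $ab$, define a valuation $\theta_{ab}$ whose values are pairs. The first coordinate of $\theta_{ab}(x)$ is $a$ if $x\in U$, and $*$ otherwise. The second is $b$ if $x\in W$, and $*$ otherwise. The instance consists of all facts $\theta_{ab}(F)$ with $F\in q$.

Consider any match of $q$ in this instance. Since $U$ is connected, all its variables have the same first coordinate $a$. Likewise, all variables of $W$ have the same second coordinate $b$. An atom meeting both sets shows that $ab$ is an edge. So the matches are exactly the valuations $\theta_{ab}$.

Call an atom *split* if it meets $U$ but its key does not. The key of a split atom meets $W$, because $U\cup W$ is open. Its blocks are therefore indexed by $B$, and block $b$ has one fact for each edge $ab$. The key of any other atom meets the same sets among $U,W$ as the atom does, so each of its facts is alone in its block. The atom $F_1$ is not split, and its facts are indexed by $A$.

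*Case 1: no atom is split.* Then the facts of $F_2$ are indexed by $B$. Give the facts of $F_1$ and $F_2$ probability $1/2$, and all other facts probability 1. As in the classical reduction for non-hierarchical queries (see [8]), the failure probability is the number of independent sets divided by $2^{|A|+|B|}$.

*Case 2: there are $r\ge1$ split atoms.* Put $\mu=2^{-r}$ and $\beta=(1-2\mu)/(1-\mu)^2$, so that $0\le\beta<1$. Let $H$ be a graph with $N$ vertices, none isolated. Put $\lambda=2^{N+3}$, and choose a positive integer $t=O(N)$ with $\beta^t\le1/\lambda$. Let $A=V(H)$, and let $B$ contain $t$ copies of each edge of $H$, each joined to its two endpoints.

Give the facts of split atoms probability $1/2$. Give the fact of $F_1$ indexed by $a$ the probability $p_a$ defined by

$$\frac{p_a}{1-p_a}=\lambda(1-\mu)^{-t\deg_H(a)}.$$

All remaining facts get probability 1.

Condition on the set $I\subseteq A$ indexing the facts of $F_1$ that are present. Independently for each $b$, no match uses $b$ with probability $1-\mu|I\cap b|$. Writing $e(I)$ for the number of edges of $H$ inside $I$, and taking $0^0=1$, we get

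$$\mathrm{fail}(q)=\prod_a(1-p_a)\cdot\sum_{I\subseteq A}\lambda^{|I|}\beta^{t\,e(I)}.$$

Since $|I|-e(I)\le\alpha(H)$, the sum lies between $\lambda^{\alpha(H)}$ and $2^N\lambda^{\alpha(H)}$. An estimate within a factor 2 determines $\alpha(H)$, so there is no FPRAS unless NP = RP. ∎

**Theorem 2.** *If a self-join-free Boolean conjunctive query $q$ is not tame, then $\mathrm{fail}(q)$ is #BIS-hard.*

*Proof.* We use induction on the number of atoms and variables. If the hypotheses of Lemma 1 hold, we apply Lemma 2. Otherwise, one of the three operations of Definition 1 produces a smaller query $q'$ that is not tame. It suffices to reduce $\mathrm{fail}(q')$ to $\mathrm{fail}(q)$.

Given an instance for $q'$, discard the facts that match no atom of $q'$. For Rule 2, nothing more is needed. For Rules 1 and 3, add one match of the removed atoms, with all its facts having probability 1. In Rule 3, this match uses the constants that were substituted in forming $q'$. In each case, $q$ and $q'$ hold in the same worlds. ∎

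Probabilities are essential in this theorem. For example, $R(\underline x,y),S(\underline y,z)$ is not tame, but its falsifying repairs can be counted by a product formula.

## 5. Polynomial-Time Approximability

We state the algorithm in an abstract form. A *system* has a set $V$ of $n$ blocks. Each block has its own finite set of *choices*, with rational probabilities summing to 1, and the blocks choose independently. The system also has an explicit list $\mathcal E$ of *patterns*. A pattern is a nonempty set of choices from distinct blocks, and it *occurs* if all of its choices are made. We write $p(e)$ for the probability that $e$ occurs. For a set or sequence $T$ of choices, $V(T)$ is the set of their blocks.

**Definition 3.** A system is *sequential* if no pattern contains another and the following holds. For every nonempty proper subset $T$ of a pattern, some block outside $V(T)$ belongs to $V(e)$ for every pattern $e\supseteq T$. We write $\mathrm{next}(T)$ for the first such block in a fixed order of $V$.

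In other words, a partly observed pattern always tells us a block to inspect next. The name comes from the analogous notion for functions [17].

**Example 1.** Let the blocks be the non-sink nodes of a directed graph, and let the choices be their outgoing edges. Any list of simple cycles, viewed as sets of edges, is sequential. Indeed, a nonempty proper subset $T$ of a cycle contains an edge whose head is not in $V(T)$, and every cycle containing $T$ must leave that head.

**Theorem 3.** *There is an FPRAS that, given a sequential system, approximates the probability $Z_0$ that no pattern occurs. If $Z_0>0$, one can also sample the choices conditioned on this event, within total variation distance $\delta$, in time polynomial in the input size and $1/\delta$.*

The proof has four steps. We write $Z_0$, up to a small perturbation, as a product of factors $1-\rho$, where $\rho$ may be exponentially close to 1. We then realize $\rho$ as the weight of the collision-free members of a family of trees, and show that the whole family has weight below 1. Next, we show that this total weight is easy to compute. Finally, we estimate the weight of the trees that have a collision. This expresses $1-\rho$ as a sum of two nonnegative terms that we can approximate separately.

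Discard the patterns of probability zero; the system remains sequential. Let $\zeta$ be the product, over all blocks, of the least positive probability of a choice. Then $Z_0=0$ or $Z_0\ge\zeta$. Given a rational $\varepsilon\in(0,1]$, put

$$\eta=\frac{\varepsilon\zeta}{16(|\mathcal E|+1)}.$$

Make each pattern *active* independently with probability $(1-\eta)^2$. For $S\subseteq V$, let $Z(S)>0$ be the probability that no active pattern $e$ with $V(e)\subseteq S$ occurs. Then

$$Z_0\le Z(V)\le Z_0+\varepsilon\zeta/8.$$

It therefore suffices to estimate $Z(V)$ within $e^{\pm\varepsilon/2}$, and to answer 0 if the estimate is below $\zeta/2$. For $v\in S$, define

$$\rho(S,v)=1-\frac{Z(S)}{Z(S\setminus\{v\})}.$$

The first lemma is a form of the standard recurrence behind Shearer's bound [27, 28].

**Lemma 3.** *For each pattern $e$ with $v\in V(e)\subseteq S$, list $V(e)$ in any order $v_0,\dots,v_k$ with $v_0=v$. Then*

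$$\rho(S,v)=(1-\eta)^2\sum_{e:\ v\in V(e)\subseteq S}p(e)\prod_{j=1}^{k}\frac1{1-\rho(S\setminus\{v_0,\dots,v_{j-1}\},\,v_j)}.$$

*Proof.* Two distinct patterns $e,e'$ that share a block cannot both occur. If they did, then $T=e\cap e'$ would be a nonempty proper subset of $e$. Both patterns would contain the choice made in $\mathrm{next}(T)$, although this block is outside $V(T)$.

So when $e$ occurs, every other pattern meeting $V(e)$ is absent. Hence

$$Z(S\setminus\{v\})-Z(S)=(1-\eta)^2\sum_{e:\ v\in V(e)\subseteq S}p(e)\,Z(S\setminus V(e)).$$

Divide by $Z(S\setminus\{v\})$ and write each quotient as a telescoping product. ∎

We now fix the orders. For a pattern $e$ and a block $v\in V(e)$, the *word* $\omega(e,v)=a_0\cdots a_k$ lists the choices of $e$, with $a_j$ belonging to the block $v_j$. It begins with $v_0=v$. Given $a_0\cdots a_j$ with $j<k$, take its shortest nonempty suffix $T$ such that $\mathrm{next}(T)\notin\{v_0,\dots,v_j\}$, and put $v_{j+1}=\mathrm{next}(T)$. Such a suffix exists, since the whole sequence qualifies.

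Let $\mathcal P$ be the set of all prefixes of these words, including the empty word. It has polynomial size. For any sequence $s$ of choices, the *window* $[s]$ is the longest suffix of $s$ that belongs to $\mathcal P$, as in the Aho–Corasick automaton [2]. Because $\mathcal P$ is closed under prefixes,

$$[st]=[\,[s]\,t\,]\qquad\text{for all sequences }s,t.\tag{1}$$

The recurrence of Lemma 3 remembers all deleted blocks. We relax it so that it remembers only the window, much as self-avoiding walks are bounded by walks with finite memory [10].

A *state* is a pair $\sigma=(s,v)$, where $s$ is a sequence of choices and $v$ is a block. A pattern $e$ is *admissible* in $\sigma$ if

$$|s|<n,\qquad v\in V(e),\qquad V(e)\cap V([s])=\emptyset.$$

For such a pattern, with $\omega(e,v)=a_0\cdots a_k$, put

$$\sigma_{e,j}=(sa_0\cdots a_{j-1},\,v_j)\qquad(1\le j\le k).$$

A *$\sigma$-tree* has a root with state $\sigma$, labeled by an admissible pattern $e$. For each $j$, the root has a finite, possibly empty, list of $\sigma_{e,j}$-trees as subtrees. The *weight* of a tree is the product of $(1-\eta)p(e)$ over the labels of all its nodes. Let $w(\sigma)$ be the total weight of all $\sigma$-trees.

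**Lemma 4.** *For every state $\sigma$, we have $w(\sigma)\le1-\eta$.*

*Proof.* Let $\sigma=(s,v)$. We show that the trees describe disjoint outcomes of one random experiment. The experiment is modeled on loop erasure [29] and on the path-based search for strong components [11].

A machine has a stack $t$, initially empty. It repeatedly draws a fresh random choice from a block and pushes it. The first draw is from $v$. After each push, it scans the nonempty suffixes $T$ of $t$, shortest first, and acts on the first one to which one of the following rules applies.

- **Pop.** If $T$ lists a pattern, remove $T$. If the stack is now empty, accept. Otherwise, draw again from the block of the first entry of $T$.
- **Extend.** If $T$ lists a proper subset of a pattern and $\mathrm{next}(T)\notin V([st])$, draw from $\mathrm{next}(T)$.

If no suffix qualifies, the machine rejects. Distinct accepted sequences of draws are disjoint events, so their probabilities sum to at most 1.

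Define the *transcript* of a tree whose root has the word $a_0\cdots a_k$. It consists of $a_0$, then the transcripts of the first list of subtrees, then $a_1$, then the transcripts of the second list, and so on, ending with $a_k$.

Suppose that the machine has stack $t$ and is about to draw from $u$. We claim that it can draw the transcript of any $(st,u)$-tree. While doing so it leaves $t$ untouched, and it finishes by popping the word of the root.

We prove this by induction on the height. Let $e$ label the root, and consider the moment just after $a_j$ is pushed, when the stack is $ta_0\cdots a_j$. The current window ends with $a_0\cdots a_j$, because this sequence belongs to $\mathcal P$. By (1), the window is also a suffix of $[st]a_0\cdots a_j$. Since $e$ is admissible, a block of $V(e)$ therefore occurs in the window exactly when it is one of $v_0,\dots,v_j$.

If $j<k$, no suffix of $a_0\cdots a_j$ is a pattern, and the definition of the word shows that the machine next draws from $v_{j+1}$. By induction, it can draw the transcript of each subtree in list $j+1$. After each of them it has the same stack and draws from $v_{j+1}$ again, so it can finally draw $a_{j+1}$.

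If $j=k$, neither rule applies to a proper suffix of $a_0\cdots a_k$, and the machine pops the whole word. This proves the claim.

Thus the transcript of every $\sigma$-tree is accepted. The run determines the tree: its last pop identifies the pushes that belong to the root, and the parts between these pushes split into subtrees at the moments when the stack returns to its previous height. The probability of the transcript is the product of $p(e)$ over the nodes. These products sum to at most 1, and each weight has at least one further factor $1-\eta$. ∎

A node with state $(s,v)$ and label $e$ has a *collision at $u$* if $u\in V(s)\cap V(e)$. In addition, each node has a collision at a new symbol $0$ with probability $\eta$, independently of everything else. Put $C=V\cup\{0\}$.

For $D\subseteq C$, let $w_D(\sigma)$ be the sum, over all $\sigma$-trees, of the weight times the probability of having no collision at any element of $D$. Then $w_D\le w_\emptyset=w$. Summing a geometric series for each list of subtrees gives

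$$w_D(\sigma)=\gamma_D\sum_{\substack{e\text{ admissible in }\sigma\\V(e)\cap V(s)\cap D=\emptyset}}p(e)\prod_j\frac1{1-w_D(\sigma_{e,j})},\tag{2}$$

where $\gamma_D=(1-\eta)^2$ if $0\in D$, and $\gamma_D=1-\eta$ otherwise.

**Lemma 5.** *The following statements hold.*

- *If $s$ repeats no block and $v\notin V(s)$, then $w_C(s,v)=\rho(V\setminus V(s),v)$.*
- *The numbers $w(\sigma)$ and $w_{\{u\}}(\sigma)$, for $u\in C$, can be computed within $2^{-b}$ in time polynomial in the input size, $\log(1/\eta)$ and $b$.*

*Proof.* Under the hypothesis of the first statement, every pattern that meets $v$ and avoids $V(s)$ is admissible. The resulting states $\sigma_{e,j}$ satisfy the same hypothesis. So (2) with $D=C$ is the recurrence of Lemma 3, and the statement follows by induction on $n-|s|$.

By (1) and (2), $w(s,v)$ depends only on $|s|$, $[s]$ and $v$. The number $w_{\{u\}}(s,v)$ depends on these and on whether $u\in V(s)$. Both vanish when $|s|\ge n$. Hence (2) gives an arithmetic circuit of polynomial size for all these numbers.

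By Lemma 4, every divisor in the circuit is at least $\eta$, and all values are at most $2^{\mathrm{poly}}$. Each gate therefore magnifies small absolute errors by at most $2^{\mathrm{poly}}$. It suffices to round to $b+\mathrm{poly}$ binary places. ∎

Call $\sigma$ *live* if it has an admissible pattern. In that case $w(\sigma)\ge(1-\eta)\zeta$; otherwise $w(\sigma)=0$. For a live state, dividing the weights by $w(\sigma)$ defines a random tree. Its root has label $e$ with probability

$$\pi(e)=\frac{(1-\eta)p(e)}{w(\sigma)}\prod_j\frac1{1-w(\sigma_{e,j})}.$$

Given $e$, the lengths of the lists are independent, and list $j$ has length $\ell$ with probability $(1-w(\sigma_{e,j}))\,w(\sigma_{e,j})^\ell$. The subtrees are independent random trees for their states.

Let $h(\sigma)$ be the probability that the random tree has a collision, and let $h_u(\sigma)$ be the probability that it has a collision at $u$. Thus $h=1-w_C/w$ and $h_u=1-w_{\{u\}}/w$. Put

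$$M(\sigma)=\sum_{u\in C}h_u(\sigma),\qquad m(\sigma)=\min\{1,M(\sigma)\}.$$

These two numbers can be computed by Lemma 5, and

$$\eta\le h\le m\le M\le(n+1)h.\tag{3}$$

We cannot estimate $h$ by generating trees, because $h$ may be exponentially small and a typical tree may be exponentially large. The next lemma avoids both problems by applying the coverage idea of Karp and Luby [18] recursively.

**Lemma 6.** *There is a procedure $\mathrm{Coin}(\sigma)$ that, for a live state $\sigma$, returns 1 with probability $h(\sigma)/m(\sigma)$ and returns 0 otherwise. It runs in expected polynomial time.*

*Proof.* Consider the following experiment. Generate the top level of the random tree, that is, the label of the root, its collisions, and the states $\tau_1,\dots,\tau_N$ of its children in order. Then *mark* each child $i$ independently with probability $m(\tau_i)$. The outcome is *promising* if the root has a collision or some child is marked. Let $a(\sigma)$ be the probability of a promising outcome.

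We first show that $a(\sigma)\le m(\sigma)$. Condition on the top level, and let $g_u$ be the conditional probability that the tree has a collision at $u$. Then $\mathbb E\sum_ug_u=M(\sigma)$. Since $a(\sigma)\le1$, it suffices to bound the conditional probability of a promising outcome by $\sum_ug_u$.

If the root has a collision, this sum is at least 1. Otherwise,

$$g_u=1-\prod_i(1-h_u(\tau_i))=\sum_ih_u(\tau_i)\prod_{l<i}(1-h_u(\tau_l)).\tag{4}$$

If some child has $M(\tau_i)\ge1$, the sum is again at least 1. In the remaining case, we may mark the children by giving each of them at most one color, where child $i$ gets color $u$ with probability $h_u(\tau_i)$. Color $u$ then appears with probability $g_u$, and the union bound applies.

The procedure $\mathrm{Coin}(\sigma)$ is as follows.

1. With probability $1-a(\sigma)/m(\sigma)$, return 0.
2. Otherwise, draw an outcome conditioned on being promising. If its root has a collision, return 1.
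3. Call Coin on the marked children in order. Return 1 as soon as a call returns 1, and return 0 if none does.

*Correctness.* We use induction on $n-|s|$. In the unconditioned experiment, child $i$ is marked and its call would return 1 with probability $h(\tau_i)$, independently of the other children. So the probability that the root has a collision or some marked child returns 1 is $h(\sigma)$. This happens only for promising outcomes, and Steps 1 and 2 multiply the probability of each promising outcome by $1/m(\sigma)$.

*Number of calls.* Let $c(\sigma)$ be $m(\sigma)$ times the expected total number of calls, including the first. Let $\chi$ indicate that the root has no collision. The same change of measure gives

$$c(\sigma)=m(\sigma)+\mathbb E\Big[\chi\sum_ic(\tau_i)\prod_{l<i}(1-h(\tau_l))\Big].$$

We claim that $c(\sigma)\le d\,M(\sigma)$, where $d=n-|s|\ge1$. By induction, $c(\tau_i)\le(d-1)\sum_uh_u(\tau_i)$. Since $1-h\le1-h_u$ for every $u$, equation (4) yields

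$$c(\sigma)\le M(\sigma)+(d-1)\,\mathbb E\Big[\chi\sum_ug_u\Big]\le d\,M(\sigma).$$

By (3), the expected number of calls is at most $nM/m\le n(n+1)$.

*Cost of a call.* We never generate the unmarked children. Given $e$, the number of marked children in list $j$ is geometric with ratio

$$r_{e,j}=\frac{w(\sigma_{e,j})\,m(\sigma_{e,j})}{1-w(\sigma_{e,j})+w(\sigma_{e,j})\,m(\sigma_{e,j})},$$

where $r_{e,j}=0$ if $\sigma_{e,j}$ is not live. Let $\kappa(e)\in\{0,1-\eta\}$ be the probability that a root labeled $e$ has no collision. Steps 1 and 2 amount to one draw among polynomially many alternatives.

- Return 1, with probability $\sum_e\pi(e)(1-\kappa(e))/m(\sigma)$.
- Select the label $e$ and a first marked child in list $j$, with probability $\pi(e)\kappa(e)\,r_{e,j}\prod_{l<j}(1-r_{e,l})/m(\sigma)$.
- Return 0, with the remaining probability.

Further marked children are generated only when needed. With probability $r_{e,j}$ there is another one in the current list $j$, and otherwise we move to the next list.

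All these probabilities are obtained from the numbers of Lemma 5 by polynomially many operations, with divisors at least $2^{-\mathrm{poly}}$. So they too can be computed to $b$ bits in polynomial time. We make each draw exactly by comparing them with a uniform random real number, increasing the precision until the comparison is decided. More than $b$ bits are needed with probability at most $\mathrm{poly}\cdot2^{-b}$. Each draw therefore takes expected polynomial time, whatever happened earlier. ∎

*Proof of Theorem 3.* List $V$ as $u_1,\dots,u_n$. Let $s_i$ consist of one arbitrary choice from each of $u_1,\dots,u_{i-1}$, and put $\sigma_i=(s_i,u_i)$. By Lemma 5,

$$Z(V)=\prod_{i=1}^n\big(1-w_C(\sigma_i)\big).$$

If $\sigma_i$ is not live, its factor is 1. Otherwise, evaluating everything at $\sigma_i$, we have

$$1-w_C=(1-w)+wm\cdot\frac hm.$$

The numbers $1-w$ and $wm$ are at least $2^{-\mathrm{poly}}$, so we can compute them with negligible relative error. By (3), $h/m\ge1/(n+1)$. The Chernoff bound shows that $O(n^3\varepsilon^{-2}\log(2n))$ runs of Coin estimate $h/m$ within $e^{\pm\varepsilon/(4n)}$, except with probability $1/(10n)$.

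Multiplying the factors gives the required estimate with probability at least $9/10$. We abort the computation when it exceeds ten times the polynomial bound on its expected running time. By Markov's inequality, the success probability remains above $3/4$.

For sampling, we use the standard self-reduction [16]. Fixing the choice of a block only changes probabilities, so the system stays sequential. We fix the blocks in turn, selecting each choice in proportion to its probability times the estimate for the resulting system. Running the estimates with relative error and error probability sufficiently small, but inverse polynomial in the input size and $1/\delta$, gives total variation distance at most $\delta$. ∎

We now return to queries, starting with graphs.

**Theorem 4.** *Let $q$ be a query on graphs that is not equivalent under the key constraint to any $P_k$ with $k\ge3$. Then $\#\mathrm{false}(q)$ has an FPRAS. If a falsifying repair exists, one can be sampled within total variation distance $\delta$ of the uniform distribution, in time polynomial in the input size and $1/\delta$.*

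*Proof.* Only the empty instance has a repair that falsifies $P_1$. A repair falsifies $P_2$ exactly when every non-sink node points to a sink, so such repairs can be counted and sampled node by node.

In all other cases, Proposition 1 provides sets $L_1,\dots,L_r$. Let $A_i$ be the event that a uniformly random repair has no simple cycle with length in $L_i$. These cycles can be listed in polynomial time, since $q$ is fixed. By Example 1 and Theorem 3, we can estimate $\Pr[A_i]$ and sample from $A_i$. We omit the events of probability zero.

Let $\nu$ be the number of events $A_i$ that hold. As in [18], we use

$$\Pr\Big[\bigcup_iA_i\Big]=\sum_i\Pr[A_i]\;\mathbb E[1/\nu\mid A_i].$$

Each expectation is at least $1/r$, so it can be estimated from samples. To sample from the union, select $i$ in proportion to $\Pr[A_i]$, sample from $A_i$, and accept with probability $1/\nu$. After $O(r\log(2/\delta))$ trials, one has been accepted except with probability $\delta/2$. ∎

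**Theorem 5.** *If a self-join-free Boolean conjunctive query $q$ is tame, then $\mathrm{fail}(q)$ has an FPRAS.*

*Proof.* We use induction on Definition 1, treating the constants of the query as part of the input. The empty query never fails.

*Rule 1.* The two parts are independent. If their failure probabilities are $f_1$ and $f_2$, that of $q$ is $g(f_1,f_2)=f_1+f_2-f_1f_2$. The function $g$ is monotone on $[0,1]^2$, and $g(cf_1,cf_2)\ge c\,g(f_1,f_2)$ for $0\le c\le1$. So estimates within $e^{\pm\varepsilon}$, truncated at 1, give an estimate within $e^{\pm\varepsilon}$.

*Rule 2.* The queries obtained by substituting distinct constants for $x$ depend on disjoint sets of blocks. The failure probability of $q$ is the product of their failure probabilities, taken over the active domain.

*Rule 3.* Let $\Theta$ be the set of valuations of $\mathrm{var}(K)$ that map $K$ into the instance. It has polynomial size. For $\theta\in\Theta$, let $s_\theta$ be the probability that the query $\theta(q\setminus K)$ is true.

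Condition on the facts chosen in the relations of $K$, and let $\theta\ne\theta'$ both match $K$ in these facts. They cannot agree on $\mathrm{key}(F)$ for any $F\in K$, since the key constraints would then make them agree on its closure $\mathrm{var}(K)$. As $K$ is dominating, they differ on a key variable of every atom of $q\setminus K$. The queries $\theta(q\setminus K)$ for the matching valuations therefore depend on disjoint sets of blocks, and so they are independent.

Consequently, the failure probability of $q$ equals $Z_0$ for the following system.

- Its blocks include those of the relations of $K$, each with an extra choice representing absence.
- For each $\theta\in\Theta$, it has a further block, a coin that shows heads with probability $s_\theta$.
- The pattern for $\theta$ consists of the facts $\theta(K)$ together with heads on this coin.

This system is sequential. No pattern contains another, because their coins differ. Let $T$ be a nonempty proper subset of a pattern. If $T$ contains a coin, or contains a fact for every atom of $K$, then only one pattern contains $T$, and any missing block of that pattern will do.

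Otherwise, $T=\theta(K')$ for some nonempty $K'\subsetneq K$. Some $F\in K\setminus K'$ has $\mathrm{key}(F)\subseteq\mathrm{var}(K')$. If not, then $\mathrm{var}(K')$ would be closed for $K$. It contains a key, so it would equal $\mathrm{var}(K)$, and every $F\in K\setminus K'$ would qualify after all. The block of $\theta(F)$ is determined by $T$, and it is the required block.

Finally, we estimate $1-s_\theta$ by induction and $s_\theta$ by the Karp–Luby method, both within $e^{\pm\delta}$. After normalizing the two estimates to have sum 1, both are within $e^{\pm2\delta}$. Using them in the system changes the probability of every outcome, and hence $Z_0$, by a factor within $e^{\pm2\delta|\Theta|}$. We take $\delta=\varepsilon/(4|\Theta|+4)$ and apply Theorem 3 with accuracy $\varepsilon/2$.

The depth of the recursion depends only on $q$, so the total running time is polynomial. ∎

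Theorems 1, 2, 4 and 5 together give the two classifications.

**Theorem 6.** *The following statements hold in data complexity.*

- *Let $q$ be a union of constant-free Boolean conjunctive queries over one binary relation whose first attribute is the key. If $q$ is equivalent under the key constraint to a path query with at least three atoms, then $\#\mathrm{false}(q)$ has no FPRAS unless NP = RP. Otherwise, $\#\mathrm{false}(q)$ has an FPRAS, and falsifying repairs, when they exist, can be sampled almost uniformly in polynomial time.*
- *Let $q$ be a self-join-free Boolean conjunctive query under primary keys. If $q$ is tame, then both $\mathrm{fail}(q)$ and $\#\mathrm{false}(q)$ have an FPRAS. Otherwise, the problem $\mathrm{fail}(q)$ on probabilistic instances is #BIS-hard. Whether $q$ is tame is decidable.*
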